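# The Uniform Oracle Property of Post-Selection Estimation under High Dimensions: a Minimax Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract:** The oracle property says that inference after variable selection may proceed as if the model had been fixed in advance. Penalised estimators and their least squares refits lose it in the presence of moderate signals. We determine how nearly *any* method can have it uniformly over signal patterns, the target being the adjusted effects in the selected model. We consider linear regression with Gaussian errors of known variance, a fixed design satisfying a sparse Riesz condition, $s\le p^{1-\eta}$ nonzero coefficients among $p$, and selected models of size $O(s)$. Suppose that the omitted signal must have squared norm at most $s\tau^2$, in noise units, with probability at least one half, where $\tau^2$ exceeds a constant multiple of $\log p$. Then the minimax average conditional coverage error of classical Wald regions for $d\le s$ model-dependent contrasts is of exact order $\min\{1,\sqrt d\log(es/d)/\tau^2\}$. Consequently, a uniform oracle property is compatible with the minimax estimation rate if and only if $\log s=o(\log p)$ for single contrasts, and if and only if $s=o(\log^2p)$ for all sets of contrasts, including the whole selected vector. The bound is attained by a score-corrected least squares refit after a randomised lasso screening, which may be followed by any local minimum of SCAD or MCP on the screened variables. Under a further growth condition, the upper bound extends, up to a vanishing term, to errors with three moments.

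*Key words and phrases:* adjusted effects, minimax lower bound, moderate signals, nonconvex penalty, oracle property, post-selection inference, Stein kernel.

## 1. Introduction

Much of the appeal of SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) lies in the promise that the selected coefficients can be treated by classical least squares theory. This promise is not uniform in the parameter (Leeb and Pötscher, 2005). In fixed dimensions, consistent selection is also incompatible with the minimax rate of estimation (Yang, 2005; Leeb and Pötscher, 2008).

Under high dimensions, Xu and Lee (2025) trace the loss of the oracle property to two biases. The first comes from penalising moderate signals and is removed by an ordinary least squares (OLS) refit. The second comes from omitting weak signals and is removed by taking as target the effects adjusted for that omission. Their oracle results require a bounded number of strong signals, well separated from the weak ones, and exclude parameters near the boundary of selection. Zhao et al. (2021) justify the OLS refit after the lasso under exclusions of a similar kind. In both works the selected set is asymptotically non-random. At the excluded parameters it stays random, and selection itself distorts the law of the refit.

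Other methods are valid for all parameters but give up the classical confidence regions. Simultaneous inference (Berk et al., 2013) and stability corrections (Zrnic and Jordan, 2023) widen them. Conditioning on lasso selection (Lee et al., 2016) can make them very long (Kivaranovic and Leeb, 2021; Ota, 2026). Gaussian randomisation (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025; Perry et al., 2026) restores normality, but inflates the variance by a fixed factor if selection is to remain rate-optimal.

These results leave open whether the oracle property can be made uniform by some better method, and at what cost to selection. We answer both questions in the Gaussian sparse linear model. If signals are to be resolved at $\tau$ standard errors, the least possible coverage error for $d\le s$ contrasts is of order

$$
1\wedge\frac{\sqrt d\,\log(es/d)}{\tau^2}. \tag{1.1}
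$$

The lower bound holds for every design satisfying a sparse Riesz condition, and for all selectors and estimators, randomised or not. Its least favourable distribution is built from the MCP penalty. The upper bound comes from a new refit, which is conditionally unbiased in finite samples and needs no beta-min, irrepresentable or boundary condition. Since the minimax estimation rate corresponds to $\tau^2\asymp\log p$, (1.1) locates exactly the range of sparsity in which that rate and a uniform oracle property can coexist. To our knowledge, neither bound was previously known.

Section 2 describes the setting and Section 3 states the results. Section 4 concludes. All proofs are given in the Appendix.

## 2. Problem setting

### 2.1 Model and conditions

Consider the model

$$
Y=X\beta_0+\epsilon,\qquad \epsilon\sim N(0,I_n),
$$

where $X$ is a fixed $n\times p$ matrix with columns $x_1,\dots,x_p$ of unit length. Coefficients are thus measured in noise units, and a value of one corresponds to $\sigma n^{-1/2}$ on the usual scale. Write $\hat C=X^\top X$. For an index set $\mathcal A$, denote by $\beta^{\mathcal A}$, $X_{\mathcal A}$ and $\hat C_{\mathcal A\mathcal A}$ the corresponding subvector and submatrices. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

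Fix constants $0<\underline c\le1\le\bar c$ and $\eta,\alpha\in(0,1)$. For a sparsity level $s$, put $K=\lceil100s\bar c/\underline c\rceil$. We assume throughout:

**(A1)** The eigenvalues of $\hat C_{\mathcal A\mathcal A}$ lie in $[\underline c,\bar c]$ whenever $|\mathcal A|\le K$.

**(A2)** $1\le s\le p^{1-\eta}$, and $p$ exceeds a sufficiently large constant.

Condition (A1) is the sparse Riesz condition of Zhang and Huang (2008), and allows $p$ to be much larger than $n$. Constants depend only on $(\underline c,\bar c,\eta,\alpha)$ unless stated otherwise. We write $a\preceq b$ if $a$ is at most a constant multiple of $b$, $a\asymp b$ if $a\preceq b\preceq a$, and $a\prec b$ if $a/b\to0$ as $p\to\infty$.

Lower bounds are proved over the first of the classes

$$
\Theta_0(s)=\{\beta:|\mathrm{supp}(\beta)|\le s\},\qquad
\Theta(s,\lambda)=\Big\{\beta:\sum_{j=1}^p\big(1\wedge|\beta_j|/\lambda\big)\le s\Big\},
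$$

and upper bounds over the second. The second contains the first and also admits many weak signals. The minimax rate for squared estimation error over $\Theta_0(s)$ is $s\log(p/s)\asymp s\log p$ (Raskutti et al., 2011).

### 2.2 Adjusted effects and coverage error

The effects of the variables in $\mathcal A$, adjusted for omission of the others, are

$$
\theta_0(\mathcal A)=\hat C_{\mathcal A\mathcal A}^{-1}X_{\mathcal A}^\top X\beta_0
=\beta_0^{\mathcal A}+\hat C_{\mathcal A\mathcal A}^{-1}\hat C_{\mathcal A\mathcal A^c}\beta_0^{\mathcal A^c}.
$$

This is the target of Berk et al. (2013), and the fixed design counterpart of that of Xu and Lee (2025).

A *procedure* is a pair $(\hat{\mathcal A},\tilde\theta)$ with $|\hat{\mathcal A}|\le K$ and $\tilde\theta\in\mathbb R^{\hat{\mathcal A}}$, computed measurably from $Y$ and independent random numbers. We extend $\tilde\theta$ by zeros when comparing it with $\beta_0$. A procedure has *resolution* $\tau$ if

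$$
\mathbb P\big(\|\beta_0^{\hat{\mathcal A}^c}\|^2\le s\tau^2\big)\ge1/2\quad\text{for all }\beta_0\in\Theta_0(s). \tag{2.1}
$$

Since $\|\beta_0^{\hat{\mathcal A}^c}\|\le\|\tilde\theta-\beta_0\|$, any procedure attaining the minimax rate has resolution $O(\sqrt{\log p})$.

Define the standardised error

$$
Z=\hat C_{\hat{\mathcal A}\hat{\mathcal A}}^{1/2}\{\tilde\theta-\theta_0(\hat{\mathcal A})\}.
$$

For OLS in a non-random model, $Z$ is standard normal. Let $\mathcal H_d(\mathcal A)$ be the set of $|\mathcal A|\times k$ matrices with orthonormal columns, where $1\le k\le d$. Each $H\in\mathcal H_d(\mathcal A)$ represents $k$ standardised contrasts. Their classical Wald region covers if and only if $\|H^\top Z\|\le q_k$, the $1-\alpha$ quantile of the $\chi_k$ distribution. Put

$$
e(\mathcal A,H)=\mathbb P\big(\|H^\top Z\|>q_k\mid\hat{\mathcal A}=\mathcal A\big)-\alpha,
$$

$$
\Delta_d=\mathbb E\sup_{H\in\mathcal H_d(\hat{\mathcal A})}|e(\hat{\mathcal A},H)|,\qquad
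\Delta_d^+=\mathbb E\sup_{H\in\mathcal H_d(\hat{\mathcal A})}e(\hat{\mathcal A},H)_+,
$$

where an empty supremum is zero. Thus $\Delta_d$ is the conditional coverage error for the worst set of at most $d$ contrasts, averaged over selected models, and $\Delta_d^+$ counts undercoverage only.

A sequence of procedures has the *uniform oracle property of order $d$* if $\sup_{\Theta_0(s)}\Delta_d\to0$. Order one concerns single contrasts. Order $K$ concerns all sets of contrasts, including the whole vector. For $1\le d\le K$, write

$$
\Gamma_d=\sqrt{d\wedge s}\,\log\frac{es}{d\wedge s}.
$$

**Remark 1.** *The usual refit fails even at order one. Under an orthonormal design, the lasso, SCAD and MCP with threshold $\lambda\to\infty$ select $\{j:|x_j^\top Y|>\lambda\}$. A coefficient equal to $\lambda-1$ is selected with probability about $0.16$. Given its selection, its OLS error is asymptotically a standard normal variable conditioned to exceed one.*

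## 3. Theory

### 3.1 A lower bound for all procedures

**Theorem 1.** *Assume (A1) and (A2), and let $1\le d\le K$ and $\tau>0$. Then every procedure with resolution $\tau$ satisfies*

$$
\sup_{\beta_0\in\Theta_0(s)}\Delta_d^+\succeq1\wedge\frac{\Gamma_d}{\tau^2}.
$$

**Remark 2.** *The bound is on undercoverage. It cannot be evaded by shrinking or debiasing the centre of the classical regions, even if conservative coverage is acceptable. Since the $\chi_k$ densities are uniformly bounded, it also rules out uniform conditional asymptotic normality with the oracle covariance, unless $\tau^2\succ\Gamma_d$.*

**Remark 3.** *The proof rests on the fact that a folded concave penalty, read as a prior, is log-convex away from zero. There the posterior is more dispersed than the likelihood, so a region of oracle size undercovers wherever it is centred. The compensating concavity lies near zero, where a sparse selector rarely selects. Integration by parts against a prior is also the tool behind second-order minimax bounds (Bickel, 1981) and lower bounds for private selection (Steinke and Ullman, 2017).*

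### 3.2 Score-corrected post-selection least squares

Given $s$ and $d$, choose

$$
\lambda\ge30\sqrt{\log p},\qquad m=8\log\{es/(d\wedge s)\}. \tag{3.1}
$$

Draw $\omega_1,\dots,\omega_p$, independently of each other and of $Y$, from the density

$$
f(t)\propto\cos^m(4\pi t/\lambda)\,\mathbf 1\{|t|<\lambda/8\}.
$$

*Step 1 (screening).* Compute

$$
b=\operatorname*{argmin}_{\beta\in\mathbb R^p}\Big\{\tfrac12\|Y-X\beta\|^2-\omega^\top\beta+\lambda\|\beta\|_1\Big\},\qquad r=X^\top(Y-Xb). \tag{3.2}
$$

The minimiser is almost surely unique, by Lemma 3 below. Let $\mathcal S=\mathrm{supp}(b)$.

*Step 2 (nonconvex selection).* Let $\mathrm{pen}$ be any nondecreasing $\lambda$-Lipschitz penalty, such as the lasso, SCAD or MCP penalty. Let $\hat\beta$ be a local minimum, over vectors supported in $\mathcal S$, of

$$
\tfrac12\|Y-X\beta\|^2-\omega^\top\beta+\sum_j\mathrm{pen}(|\beta_j|).
$$

Up to an additive constant, this objective is determined by $b$, because

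$$
X_{\mathcal S}^\top Y+\omega^{\mathcal S}=\hat C_{\mathcal S\mathcal S}b^{\mathcal S}+\lambda\,\mathrm{sgn}(b^{\mathcal S}). \tag{3.3}
$$

The choice among local minima may be any measurable function of $b$. If $|\mathcal S|>K$, put $\hat\beta=0$ instead. Set $\hat{\mathcal A}=\mathrm{supp}(\hat\beta)$.

*Step 3 (corrected refit).* Define

$$
L_j(u)=\begin{cases}f\{\lambda\,\mathrm{sgn}(b_j)-u\},&b_j\ne0,\\[2pt] \int_{-\lambda}^{\lambda}f(t-u)\,dt,&b_j=0,\end{cases}
$$

and apply OLS to a corrected response:

$$
Y^*=Y-\sum_{j=1}^p\frac{L_j'(r_j)}{L_j(r_j)}\,x_j,\qquad
\tilde\theta=\hat C_{\hat{\mathcal A}\hat{\mathcal A}}^{-1}X_{\hat{\mathcal A}}^\top Y^*. \tag{3.4}
$$

For $j\in\mathcal S$, the ratio in (3.4) equals $(4\pi m/\lambda)\tan(4\pi\omega_j/\lambda)$. The ratio vanishes whenever $|r_j|\le7\lambda/8$.

Denote by $W_2$ the quadratic Wasserstein distance for the Euclidean norm.

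**Theorem 2.** *Assume (A1), (A2) and (3.1), and let $1\le d\le K$. Then the above procedure has the following properties, uniformly over $\beta_0\in\Theta(s,\lambda)$.*

*(i) With probability at least $1-2p^{-6}$, $\|\hat\beta-\beta_0\|^2\preceq s\lambda^2$. In particular, the procedure has resolution $O(\lambda)$. Moreover, $\|\tilde\theta-\beta_0\|^2=O_p(s\lambda^2)$.*

*(ii) $\mathbb E(\tilde\theta\mid\hat{\mathcal A})=\theta_0(\hat{\mathcal A})$.*

*(iii) $\Delta_d\preceq\Gamma_d/\lambda^2$, and*

$$
\mathbb E\sup_{H\in\mathcal H_d(\hat{\mathcal A})}W_2^2\big\{\mathcal L(H^\top Z\mid\hat{\mathcal A}),N(0,I)\big\}\preceq\Gamma_d^2/\lambda^4 .
$$

**Remark 4.** *If $\lambda^2\succ\Gamma_d$, part (iii) gives the oracle property in its familiar form. On an enlarged probability space, $H^\top Z$ equals a conditionally standard normal vector plus a remainder of Euclidean norm $o_p(1)$. The selected set need not stabilise, and the result does not depend on which local minimum is chosen.*

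**Remark 5.** *The correction cannot be dropped. Take an orthonormal design, $\hat\beta=b$, and $s$ coefficients equal to $\lambda$. About half of them are selected, each with a conditional OLS bias of order $\sqrt m/\lambda$. Their standardised sum then has a bias of order $\sqrt{sm}/\lambda$.*

**Remark 6.** *Gaussian randomisation selects with $Y+\gamma\xi$ and refits with $Y-\xi/\gamma$, where $\xi\sim N(0,I_n)$. For $\gamma\ge1$, the usual penalty level gives $\tau^2\asymp\gamma^2\log p$, and the variance is inflated by $1+\gamma^{-2}$. Classical regions then err by order $1\wedge\sqrt d\log p/\tau^2$, which never vanishes at the minimax rate. Theorem 2 replaces $\log p$ by $\log(es/d)$, and Theorem 1 shows that no further reduction is possible.*

**Remark 7.** *The correction in (3.4) is the gradient in $Y$ of the log conditional density of $b$. That density comes from a change of variables used by Zhou (2014) and Tian Harris et al. (2016). Unbiasedness is then an instance of Hudson's (1978) identity; conditionally unbiased estimation after selection is also studied by Cohen and Sackrowitz (1989) and Tian and Taylor (2018). Our normal approximation uses the link between gradient maps and Stein kernels found by Fathi (2019). The main new step is to show that, for the above $f$, this kernel is as close to the identity as Theorem 1 permits.*

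### 3.3 Phase changes

**Corollary 1.** *(Minimax coverage error) Assume (A1) and (A2). There is a constant $c_0$ such that, for all $\tau\ge c_0\sqrt{\log p}$ and $1\le d\le K$,*

$$
\inf\sup_{\Theta_0(s)}\Delta_d\asymp\inf\sup_{\Theta_0(s)}\Delta_d^+\asymp1\wedge\frac{\Gamma_d}{\tau^2},
$$

*where the infima are over all procedures with resolution $\tau$.*

**Corollary 2.** *(Uniform oracle property) Assume (A1) and (A2), let $p\to\infty$, and let $\mathcal R\succeq s\log p$. There exist procedures which have the uniform oracle property of order $d$ and satisfy $\|\tilde\theta-\beta_0\|^2=O_p(\mathcal R)$ uniformly over $\Theta_0(s)$ if and only if $\mathcal R\succ s\Gamma_d$.*

Taking $\mathcal R=s\log p$ gives three phases.

(a) If $s\prec\log^2p$, the minimax rate is compatible with the uniform oracle property of order $K$.

(b) If $s\succeq\log^2p$ and $\log s\prec\log p$, the minimax rate is compatible with the property of any fixed order, but not of order $K$. Order $K$ is attainable exactly at rates $\mathcal R\succ s^{3/2}$.

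(c) If $\log s\asymp\log p$, no rate-optimal procedure has the property, even at order one.

### 3.4 Theory under non-Gaussian errors

**Theorem 3.** *Assume (A1), (A2) and (3.1), and let $n,p\to\infty$. Suppose that the $\epsilon_i$ are independent and have a fixed common law with mean zero, unit variance and finite third absolute moment. Suppose also that*

$$
\delta_n=n^{1/3}\,s\log p\,\max_{i,j}|X_{ij}|\to0 .
$$

*Then, uniformly over $\Theta(s,\lambda)$, the procedure of Section 3.2 satisfies $\|\hat\beta-\beta_0\|^2\preceq s\lambda^2$ with probability converging to one, and $\Delta_d\preceq\Gamma_d/\lambda^2+o(1)$.*

**Remark 8.** *If the entries of $X$ are $O(n^{-1/2})$, the growth condition holds when $s\log p\prec n^{1/6}$. For $p$ polynomial in $n$, this covers the whole of phases (a) and (b).*

## 4. Concluding remarks

Under the conditions of Section 2, moderate signals obstruct the oracle property by an amount of exact order (1.1). When $\Gamma_d\prec\log p$, the obstruction can be removed at no cost in the rate of estimation, by adding a correction for selection to the refit and change of target studied by Xu and Lee (2025). Otherwise no method removes it without a loss in rate.

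The results concern orders of magnitude, and the numerical constants are not intended for practical tuning. The procedure uses the error variance and the values of $s$ and $K$. Unknown variance, random designs and infinite-variance errors are not treated here.

## Appendix

### A.1 A lemma on radial test functions

The same lemma serves both bounds. Let $\varphi_k$ be the standard normal density on $\mathbb R^k$. Let $u_k$ and $U_k$ be the density and distribution function of $\chi_k$. For measurable $g:[0,\infty)\to[0,1]$, put $\bar g=g-\mathbb Eg(\chi_k)$ and

$$
\rho_g(t)=\frac1{u_k(t)}\int_t^\infty\bar g\,u_k,\qquad
F_g(t)=e^{t^2/2}\int_t^\infty\rho_g(x)e^{-x^2/2}dx,\qquad
h_g(z)=\rho_g(\|z\|)\frac z{\|z\|}.
$$

Put $\rho_*=\{U_k\wedge(1-U_k)\}/u_k$, and define $F_*$ from $\rho_*$ in the same way.

**Lemma 1.** *(i) We have $|F_g|\le F_*\le4k^{-1/2}$, and $F_*(t)\succeq k^{-1/2}$ if $|t-\sqrt k|\le40$. If $g(t)=\mathbf 1\{t>q_k\}$, then $F_g\ge\alpha_0F_*$, where $\alpha_0=\alpha\wedge(1-\alpha)$.*

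*(ii) The field $h_g$ is bounded and Lipschitz, and is $C^1$ if $g$ is continuous. Almost everywhere, $\|\nabla h_g\|_F\le5$ and $z^\top h_g(z)-\operatorname{div}h_g(z)=\bar g(\|z\|)$.*

*(iii) If $z$ has density $R\varphi_k$, where $\nabla\log R$ is bounded and Lipschitz, then*

$$
\mathbb E\bar g(\|z\|)=\mathbb E\Big[F_g(\|z\|)\big\{\|\nabla\log R(z)\|^2+\operatorname{tr}\nabla^2\log R(z)\big\}\Big].
$$

*Proof.* Since $|\bar g|\le1$ and $\int\bar gu_k=0$, we have $|\rho_g|\le\rho_*$. For $g=\mathbf 1\{t>q_k\}$, the function $\rho_g$ equals $\alpha U_k/u_k$ below $q_k$ and $(1-\alpha)(1-U_k)/u_k$ above it, so that $\rho_g\ge\alpha_0\rho_*$.

Note that $(\log u_k)'(t)=(k-1)/t-t$ and $(\log u_k)''\le-1$. Integrating $u_k$ from $t$ in the direction away from the mode gives

$$
\rho_*\le\sqrt{\pi/2}\wedge|(\log u_k)'|^{-1}. \tag{A.1}
$$

We deduce that $\rho_*(t)\le4t/\sqrt k$. For $t\ge\sqrt k/2$, use the first bound in (A.1). For $t<\sqrt k/2$ and $k\ge2$, use the second, with $(\log u_k)'\ge k/(4t)$. For $t<1/2$ and $k=1$, use $U_1/u_1\le te^{t^2/2}$. Hence $F_*\le4/\sqrt k$.

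If $x\ge1$ and $|x-\sqrt k|\le41$, then $|(\log u_k)'|$ is bounded by an absolute constant on $[x-1/2,x+1/2]$, so that $\rho_*(x)\succeq1$. Integrating over $t\vee1\le x\le(t\vee1)+k^{-1/2}$, where $x^2-t^2\preceq1$, completes the proof of (i).

Next, $\rho_g'=-\bar g-\rho_g(\log u_k)'$. This gives the identity in (ii) and, by (A.1), $|\rho_g'|\le2$. Therefore

$$
\|\nabla h_g\|_F^2=\rho_g'^2+(k-1)\rho_g^2/t^2\le20 .
$$

For continuous $g$, both $\rho_g'(t)$ and $\rho_g(t)/t$ tend to $-\bar g(0)/k$ as $t\to0$, so $h_g$ is $C^1$ at the origin too.

Finally, $\Psi(z)=F_g(\|z\|)\varphi_k(z)$ has gradient $-h_g\varphi_k$ and, by (ii), Laplacian $\bar g\varphi_k$. Integrating by parts twice gives $\int R\bar g\varphi_k=\int\Psi\operatorname{tr}\nabla^2R$, which is (iii). There are no boundary terms, because $R$ and its derivatives grow at most exponentially. □

### A.2 Proof of Theorem 1

We construct a prior and a random set of contrasts, compute the posterior law of their error, and apply Lemma 1.

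As $\Delta_d^+$ increases with $d$, we may assume $d\le s$. As (2.1) persists when $\tau$ is increased, we may assume $\tau^2\ge\Gamma_d\ge1$. Put

$$
\bar s=\lfloor s/d\rfloor,\quad s'=d\bar s\in[s/2,s],\quad T=9\tau,\quad\bar\psi=\frac\eta8\log(e\bar s),\quad\kappa=\frac{2\bar\psi}{T^2}.
$$

Then $\sqrt d\,\kappa\asymp\Gamma_d/\tau^2\le1$. It suffices to show that $\Delta:=\sup_{\Theta_0(s)}\Delta_d^+\succeq\sqrt d\,\kappa$. We write $\beta_j$ for the components of $\beta_0$.

**The prior and the contrasts.** Define the even $C^1$ functions

$$
\psi_0(t)=\begin{cases}t^2/2,&|t|\le1,\\|t|-1/2,&|t|>1,\end{cases}\qquad
\psi(t)=\frac\kappa2\begin{cases}(T-1)(T-t^2),&|t|\le1,\\(T-|t|)_+^2,&|t|>1.\end{cases}
$$

Up to a constant, $-\psi$ is an MCP penalty with a smoothed corner. We have $0\le\psi\le\bar\psi$ and $|\psi'|\le\kappa T$.

Draw distinct indices $J_1,\dots,J_{s'}$ uniformly at random and divide the list into $d$ blocks of size $\bar s$. Give these indices independent coefficients with density proportional to $e^{-\psi_0(t)/T}$, and set the other coefficients to zero. The normalising constant lies between $2T$ and $2Te^{1/(2T)}$, so that

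$$
\mathbb P(|\beta_{J_l}|\le1)\le1/T,\qquad\mathbb P(T/2\le|\beta_{J_l}|<T)\ge e^{-1/2}-e^{-1}>1/5. \tag{A.2}
$$

Generate $Y$ and run the procedure. Then, independently in each block $I$, pick at most one index, choosing $j\in I\cap\hat{\mathcal A}$ with probability

$$
a_j=\frac{e^{\psi(\beta_j)}}{\bar s+\sum_{i\in I\cap\hat{\mathcal A}}e^{\psi(\beta_i)}} .
$$

Let $\mathcal B$ be the set of picked indices, $k=|\mathcal B|\le d$, and $\mathcal D=\{k\ge d/200\}$. On $\mathcal D$, the matrix $H=\hat C_{\hat{\mathcal A}\hat{\mathcal A}}^{-1/2}\hat C_{\hat{\mathcal A}\mathcal B}\hat C_{\mathcal B\mathcal B}^{-1/2}$ belongs to $\mathcal H_d(\hat{\mathcal A})$, and

$$
z:=H^\top Z=\hat C_{\mathcal B\mathcal B}^{-1/2}X_{\mathcal B}^\top(X_{\hat{\mathcal A}}\tilde\theta-X\beta_0).
$$

Given $(J,\beta_0,\hat{\mathcal A})$, the set $\mathcal B$ is independent of $\tilde\theta$. Hence

$$
\Delta\ge\mathbb E\big[\mathbf 1\{\|z\|>q_k\}-\alpha;\ \mathcal D\big]. \tag{A.3}
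$$

**The picked coefficients.** Let $N_0$ and $N_1$ count the $j\in\mathcal B$ with $|\beta_j|\le1$ and with $1<|\beta_j|<T$, respectively.

Suppose that the $l$th coefficient is set to zero. Given the other indices and coefficients, $J_l$ is then uniform on $p-s'+1$ values and independent of $\hat{\mathcal A}$. It is selected with probability at most $K/(p-s)$. Changing that coefficient to $t\in[-1,1]$ multiplies the law of $Y$ by a likelihood ratio with second moment $e^{t^2}\le e$. By the Cauchy–Schwarz inequality, the selection probability is then at most $\{eK/(p-s)\}^{1/2}$. Since $a_j\le e^{\bar\psi}/\bar s$, (A.2) and (A2) give

$$
\mathbb EN_0\le\delta d/T,\qquad\delta:=e^{\bar\psi}\{eK/(p-s)\}^{1/2}\preceq p^{-3\eta/8}. \tag{A.4}
$$

Let $M_I$ count the $j\in I\cap\hat{\mathcal A}$ with $T/2\le|\beta_j|<T$. On the event in (2.1), at most $4s/81<s'/10$ coefficients of magnitude at least $T/2$ are omitted. That event has probability at least $1/2$ for each $\beta_0$, so (A.2) gives

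$$
\mathbb E\sum_IM_I\ge\tfrac12(s'/5-s'/10)=s'/20 .
$$

Given that block $I$ does not contribute to $N_0$, it contributes to $N_1$ with probability at least $M_I/(2\bar s+M_I)\ge M_I/(3\bar s)$. Here we use $\psi\ge0$, and $\psi(t)=0$ for $|t|\ge T$. Thus $\mathbb EN_1\ge d/60-\mathbb EN_0\ge d/100$ for large $p$. As $N_1\le d$,

$$
\mathbb P(N_1\ge d/200)\ge1/200. \tag{A.5}
$$

**The posterior law of $z$.** Condition on $\mathcal F=\sigma(J,Y,\hat{\mathcal A},\tilde\theta,\mathcal B,\beta_0^{\mathcal B^c})$, and note that $\mathcal D\in\mathcal F$. The law of the procedure's output given $Y$ does not involve $\beta_0$. The conditional density of $\beta_0^{\mathcal B}$ is therefore proportional to

$$
\varphi_n(Y-X\beta_0)\exp\sum_{j\in\mathcal B}\ell_j(\beta_j),\qquad\ell_j=-\psi_0/T+\log a_j .
$$

The exponent separates because distinct members of $\mathcal B$ lie in distinct blocks. Differentiating,

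$$
\ell_j''(t)=-T^{-1}\mathbf 1\{|t|<1\}+(1-a_j)\{\psi''(t)-a_j\psi'(t)^2\}.
$$

We have $1-a_j\ge(1+e^{\bar\psi}/\bar s)^{-1}\ge2/5$, and

$$
a_j\psi'^2\le2\kappa\bar\psi e^{\bar\psi}/\bar s\le\tfrac14\kappa\,e^{1/8}\,\bar s^{-7/8}\log(e\bar s)\le2\kappa/7 .
$$

It follows that $\ell_j''\ge\kappa/4$ on $1<|t|<T$, that $\ell_j''=0$ on $|t|>T$, and that $|\ell_j''|\preceq\kappa T$ on $|t|<1$.

Given $\mathcal F$, the vector $\beta_0^{\mathcal B}$ equals a constant minus $\hat C_{\mathcal B\mathcal B}^{-1/2}z$. As a function of $z$, the factor $\varphi_n(Y-X\beta_0)$ is proportional to $\varphi_k(z-z_0)$, where $z_0=\hat C_{\mathcal B\mathcal B}^{-1/2}X_{\mathcal B}^\top(X_{\hat{\mathcal A}}\tilde\theta-Y)$ is $\mathcal F$-measurable. So $z$ has conditional density $R\varphi_k$, with

$$
\log R=z_0^\top z+\sum_{j\in\mathcal B}\ell_j(\beta_j)+\text{constant},\qquad
\operatorname{tr}\nabla^2\log R=\sum_{j\in\mathcal B}(\hat C_{\mathcal B\mathcal B}^{-1})_{jj}\,\ell_j''(\beta_j).
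$$

The gradient of $\log R$ is bounded and Lipschitz, and $1\le(\hat C_{\mathcal B\mathcal B}^{-1})_{jj}\le1/\underline c$. Let $G_0$ be the part of the last sum over $|\beta_j|\le1$. Let $G_1$ be the remaining part plus $\|\nabla\log R\|^2$. Lemma 1(iii) yields

$$
\mathbb E\{\bar g(\|z\|)\mid\mathcal F\}=\mathbb E\{F_g(\|z\|)(G_0+G_1)\mid\mathcal F\},\qquad G_1\ge\kappa N_1/4,\quad|G_0|\preceq\kappa TN_0. \tag{A.6}
$$

**Conclusion.** Put $\mathcal I_0=\mathbb E\{F_*(\|z\|)|G_0|;\mathcal D\}$ and $\mathcal I_1=\mathbb E\{F_*(\|z\|)G_1;\mathcal D\}$. On $\mathcal D$ we have $F_*\preceq d^{-1/2}$, so (A.4) gives $\mathcal I_0\preceq\delta\sqrt d\,\kappa$. By (A.3), (A.6) and Lemma 1(i),

$$
\Delta\ge\alpha_0\mathcal I_1-\mathcal I_0 .
$$

As $\delta$ is arbitrarily small for large $p$, it remains to prove $\mathcal I_1\succeq\sqrt d\,\kappa$. This is immediate if $\mathcal I_1\ge1/1600$.

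Otherwise, apply (A.6) to $g(t)=\mathbf 1\{|t-\sqrt k|>40\}$. Since $\mathbb E(\chi_k-\sqrt k)^2\le2$, we have $\mathbb Eg(\chi_k)\le1/800$. For large $p$,

$$
\mathbb P\big(\big|\|z\|-\sqrt k\big|>40,\ \mathcal D\big)\le1/800+\mathcal I_0+\mathcal I_1\le1/400 .
$$

The event in (A.5) is contained in $\mathcal D$. Hence, with probability at least $1/400$, both $N_1\ge d/200$ and $|\|z\|-\sqrt k|\le40$ hold. On this event $F_*G_1\succeq d^{-1/2}\kappa d$, by Lemma 1(i) and (A.6). Thus $\mathcal I_1\succeq\sqrt d\,\kappa$. □

### A.3 Proof of Theorem 2

We first establish two lemmas on the screening step. Let

$$
\mathcal E=\{\|X^\top\epsilon\|_\infty\le\lambda/8\},\qquad\mathcal N=\{j:|r_j|>7\lambda/8\}.
$$

By (3.1), $\mathbb P(\mathcal E^c)\le2pe^{-\lambda^2/128}\le2p^{-6}$. The objective in (3.2) is convex and coercive, its fitted value $Xb$ is unique, and its minimisers are characterised by

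$$
r+\omega\in\lambda\,\partial\|b\|_1. \tag{A.7}
$$

In particular, $\mathcal S\subset\mathcal N$.

We use a standard consequence of (A1). Split any $u\in\mathbb R^p$ into blocks of $K$ coordinates in decreasing order of magnitude, and let $u^{\rm top}$ be the first block. The Euclidean norms of the other blocks sum to at most $\|u\|_1/\sqrt K$. Therefore

$$
\begin{gathered}
\sqrt{\underline c}\,\|u^{\rm top}\|\le\|Xu\|+\sqrt{\bar c/K}\,\|u\|_1,\qquad\|u\|\le\|u^{\rm top}\|+\|u\|_1/\sqrt K,\\
\|Xu\|\le\sqrt{\bar c}\,\big(\|u\|+\|u\|_1/\sqrt K\big).
\end{gathered} \tag{A.8}
$$

**Lemma 2.** *Fix $\beta_0\in\Theta(s,\lambda)$ and $\epsilon\in\mathcal E$. Then $\|b-\beta_0\|^2\preceq s\lambda^2$ and $|\mathcal N|\le K$ for every $\omega$ with $\|\omega\|_\infty<\lambda/8$. Moreover, for measurable $g\ge0$,*

$$
\mathbb E_\omega\sum_{j\in\mathcal N}g(\omega_j)\le K\,\mathbb Eg(\omega_1). \tag{A.9}
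$$

*Proof.* Let $u=b-\beta_0$ and $\mathcal A_0=\{j:|\beta_{0,j}|\ge\lambda\}$, so that $|\mathcal A_0|\le s$ and $\|\beta_0^{\mathcal A_0^c}\|_1\le s\lambda$. Compare the objective at $b$ and $\beta_0$, and use $\|X^\top\epsilon+\omega\|_\infty\le\lambda/4$ and (A.8). This gives

$$
\tfrac12\|Xu\|^2+\tfrac34\lambda\|u\|_1\le2\lambda\|u^{\mathcal A_0}\|_1+2s\lambda^2
\le2\lambda\sqrt{s/\underline c}\,\|Xu\|+\tfrac15\lambda\|u\|_1+2s\lambda^2 .
$$

Hence $\|Xu\|^2+2\lambda\|u\|_1\le24s\lambda^2/\underline c$, and (A.8) gives $\|u\|^2\preceq s\lambda^2$.

If $|r_j|\ge5\lambda/8$, then $|x_j^\top Xu|\ge\lambda/2$. If there were $K$ such indices, (A1) would give $K\lambda^2/4\le\bar c\|Xu\|^2$, and so $K\le96s\bar c/\underline c$, which is false. Thus

$$
|\{j:|r_j|\ge5\lambda/8\}|\le K. \tag{A.10}
$$

Now replace $\omega_j$ alone by an independent copy, and mark the resulting quantities by primes. By (A.7) and monotonicity of the subdifferential,

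$$
(r_i-r_i'+\omega_i-\omega_i')(b_i-b_i')\ge0\quad\text{for every }i.
$$

Also $\sum_i(r_i-r_i')(b_i-b_i')=-\|X(b-b')\|^2$, and the terms with $i\ne j$ are nonnegative. So either $r=r'$, or $(r_j-r_j')(b_j-b_j')<0$. In the second case, the displayed inequality for $i=j$ gives $|r_j-r_j'|\le|\omega_j-\omega_j'|\le\lambda/4$.

Thus $j\in\mathcal N$ implies $|r_j'|\ge5\lambda/8$, an event independent of $\omega_j$. As $r_j'$ and $r_j$ have the same law,

$$
\mathbb E_\omega\big[g(\omega_j)\mathbf 1\{j\in\mathcal N\}\big]\le\mathbb Eg(\omega_1)\,\mathbb P_\omega(|r_j|\ge5\lambda/8).
$$

Summing over $j$ and using (A.10) proves (A.9). □

Write $v=-\log f$ and $\kappa_0=16\pi^2m/\lambda^2$, so that $v''(t)=\kappa_0\sec^2(4\pi t/\lambda)$. Put $w_j=-(\log L_j)''(r_j)$.

**Lemma 3.** *Given $Y=y$, the minimiser $b$ is almost surely unique and $X_{\mathcal S}$ has full column rank. With respect to the sum of the Lebesgue measures on the coordinate subspaces, $b$ has density*

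$$
L(b\mid y)=\det(\hat C_{\mathcal S\mathcal S})\prod_{j=1}^pL_j\{x_j^\top(y-Xb)\}.
$$

*Moreover, $0\le w_j\le\mathbb E\{v''(\omega_j)\mid Y,b\}\,\mathbf 1\{j\in\mathcal N\}$.*

*Proof.* Let $\mathcal S'=\{j:|r_j+\omega_j|=\lambda\}$, which contains the support of every minimiser. The vector $\omega^{\mathcal S'}$ lies in one of finitely many translates of the range of $X_{\mathcal S'}^\top$. For each rank-deficient index set this has probability zero. So $X_{\mathcal S'}$ has full column rank almost surely, and uniqueness of $Xb$ gives uniqueness of $b$.

Fix the support and signs of $b$, and write $t=r+\omega$. By (A.7), $t^{\mathcal S}=\lambda\,\mathrm{sgn}(b^{\mathcal S})$, while $t^{\mathcal S^c}$ ranges over $[-\lambda,\lambda]^{\mathcal S^c}$. The map

$$
(b^{\mathcal S},t^{\mathcal S^c})\mapsto\omega=t-X^\top(y-Xb)
$$

is affine and block triangular, with determinant $\det\hat C_{\mathcal S\mathcal S}$. Changing variables and integrating out $t^{\mathcal S^c}$ gives the density. It also shows that, given $(Y,b)$, each $\omega_j$ with $b_j=0$ has density proportional to $f$ on $[-\lambda-r_j,\lambda-r_j]$.

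If $b_j\ne0$, then $w_j=v''(\omega_j)$. If $b_j=0$, differentiation under the integral gives

$$
w_j=\mathbb E\{v''(\omega_j)\mid Y,b\}-\mathrm{Var}\{v'(\omega_j)\mid Y,b\}.
$$

In this case $w_j\ge0$, since $L_j$ is a convolution of log-concave functions and hence log-concave (Prékopa, 1973). Finally, $L_j=1$ on $[-7\lambda/8,7\lambda/8]$ when $b_j=0$, so $w_j=0$ for $j\notin\mathcal N$. □

**An exact Stein identity.** Given $b$, the error $\epsilon$ has density proportional to $P_b(\epsilon)=\varphi_n(\epsilon)L(b\mid X\beta_0+\epsilon)$. On the open convex set $\{P_b>0\}$, with $b$ held fixed, (3.4) says that

$$
\zeta:=Y^*-X\beta_0=-\nabla\log P_b(\epsilon),\qquad\nabla\zeta=I_n+V,\qquad V=\sum_jw_jx_jx_j^\top .
$$

For $H\in\mathcal H_d(\hat{\mathcal A})$, the matrix $\Pi=X_{\hat{\mathcal A}}\hat C_{\hat{\mathcal A}\hat{\mathcal A}}^{-1/2}H$ has orthonormal columns, and $z:=H^\top Z=\Pi^\top\zeta$. Recall that $\hat{\mathcal A}$ is a function of $b$. Let $h:\mathbb R^k\to\mathbb R^k$ be $C^1$ and bounded, with bounded derivative. Then

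$$
\operatorname{div}\{P_b\,\Pi h(z)\}=P_b\big\{\langle I_k+\Pi^\top V\Pi,\nabla h(z)\rangle-z^\top h(z)\big\}.
$$

The field on the left vanishes at infinity and on the boundary of $\{P_b>0\}$. Its derivatives are integrable, since $L_j$, $L_j'$ and $w_jL_j$ are bounded. Integrating gives

$$
\mathbb E\{z^\top h(z)-\operatorname{div}h(z)\mid b\}=\mathbb E\{\langle\Pi^\top V\Pi,\nabla h(z)\rangle\mid b\}. \tag{A.11}
$$

Each $L_j'(r_j)/L_j(r_j)$ equals $\mathbb E\{v'(\omega_j)\mid Y,b\}$, so $z$ is square integrable. By truncation, (A.11) extends to all $C^1$ fields $h$ with bounded derivative. The derivation does not use the restriction $k\le d$. Taking $h$ constant proves part (ii).

**The size of the kernel.** Let $\xi=\sec(4\pi\omega_1/\lambda)$. For $0\le l\le6$,

$$
\mathbb E(\xi^l;\xi>2)\le\frac{\int_{\pi/3}^{\pi/2}\cos^{m-l}x\,dx}{\int_0^{\pi/6}\cos^mx\,dx}\le2^l3^{-m/2}\le2^l\,\frac{d\wedge s}s. \tag{A.12}
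$$

In particular, $\mathbb E\xi^6\preceq1$. On $\mathcal E$, at most $K$ of the $w_j$ are nonzero. Split each of them at the level $4\kappa_0$ and use (A1). For all $\Pi$ with at most $d$ orthonormal columns,

$$
\|\Pi^\top V\Pi\|_F\le D:=\begin{cases}4\bar c\,\kappa_0\sqrt d+\bar c\,\big\{\sum_j(w_j-4\kappa_0)_+^2\big\}^{1/2}&\text{on }\mathcal E,\\[2pt] \sum_jw_j&\text{on }\mathcal E^c.\end{cases}
$$

By Lemma 3, Jensen's inequality, (A.9) and (A.12),

$$
\mathbb E\Big\{\sum_j(w_j-4\kappa_0)_+^2;\ \mathcal E\Big\}\le K\kappa_0^2\,\mathbb E(\xi^4;\xi>2)\preceq d\kappa_0^2 .
$$

Since $\omega$ is independent of $\mathcal E$, we also have $\mathbb E(D^2;\mathcal E^c)\preceq p^2\kappa_0^2\,\mathbb P(\mathcal E^c)\preceq\kappa_0^2$. As $d\le K\preceq s$,

$$
\mathbb ED^2\preceq d\kappa_0^2\preceq\Gamma_d^2/\lambda^4. \tag{A.13}
$$

**Proof of (iii).** Take $h=h_g$ in (A.11). For continuous $g$ with values in $[0,1]$, Lemma 1(ii) gives

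$$
\big|\mathbb E\{\bar g(\|H^\top Z\|)\mid\hat{\mathcal A}\}\big|\le5\,\mathbb E(D\mid\hat{\mathcal A}). \tag{A.14}
$$

Let $g$ increase to $\mathbf 1\{t>q_k\}$, take the supremum over $H$, and apply (A.13). This proves the bound on $\Delta_d$.

For the second bound we use Proposition 3.1 of Ledoux et al. (2015). It states that if a centred vector $z$ and a matrix function $M$ satisfy $\mathbb E\,z^\top\nabla\phi(z)=\mathbb E\langle M(z),\nabla^2\phi(z)\rangle$ for smooth test functions $\phi$, then

$$
W_2^2\{\mathcal L(z),N(0,I)\}\le\mathbb E\|M(z)-I\|_F^2 .
$$

By (A.11), the hypothesis holds given $\hat{\mathcal A}$, with $M(z)=I+\mathbb E(\Pi^\top V\Pi\mid z,\hat{\mathcal A})$. The squared distance is therefore at most $\mathbb E(D^2\mid\hat{\mathcal A})$ for every $H$, and (A.13) applies.

**Proof of (i).** Work on $\mathcal E$, where $|\mathcal S|\le K$. At a local minimum in Step 2, each partial derivative of the quadratic part is at most $\lambda$ in magnitude. By (3.3), $\|\hat C_{\mathcal S\mathcal S}(\hat\beta-b)^{\mathcal S}\|_\infty\le2\lambda$, so $\|\hat\beta-b\|\le2\lambda\sqrt K/\underline c$. With Lemma 2, this gives

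$$
\|\beta_0^{\hat{\mathcal A}^c}\|^2\le\|\hat\beta-\beta_0\|^2\preceq s\lambda^2 .
$$

Further, $\|\beta_0^{\hat{\mathcal A}^c}\|_1\le\sqrt s\,\|\beta_0^{\hat{\mathcal A}^c}\|+s\lambda\preceq s\lambda$. By (A1) and (A.8),

$$
\|\theta_0(\hat{\mathcal A})-\beta_0^{\hat{\mathcal A}}\|^2\le\|X_{\hat{\mathcal A}^c}\beta_0^{\hat{\mathcal A}^c}\|^2/\underline c\preceq s\lambda^2 .
$$

Finally, take $H=I$ and $h(z)=z$ in (A.11). Lemmas 2 and 3 give

$$
\mathbb E\|Z\|^2\le K+\mathbb E\sum_jw_j\preceq K+\kappa_0\{K+p\,\mathbb P(\mathcal E^c)\}\preceq s,
$$

since $\kappa_0\preceq1$. Hence $\|\tilde\theta-\theta_0(\hat{\mathcal A})\|^2=O_p(s)$, which completes the proof. □

### A.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The lower bound is Theorem 1. For the upper bound, apply Theorem 2 with $\lambda$ a sufficiently small constant multiple of $\tau$. This satisfies (3.1) if $c_0$ is large enough. Note also that $\Delta_d^+\le\Delta_d\le1$. □

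*Proof of Corollary 2.* A uniform error bound $O_p(\mathcal R)$ implies resolution $\tau$ with $\tau^2\asymp\mathcal R/s$. Theorem 1 then shows that $\mathcal R\succ s\Gamma_d$ is necessary. For sufficiency, apply Theorem 2 with $\lambda^2=(900\log p)\vee(\mathcal R/s)$. □

### A.5 Proof of Theorem 3

We compare with Gaussian errors by Lindeberg's replacement method. Fix $\vartheta\in(0,q_1/2)$.

For each nonempty $\mathcal A$, choose $H_{\mathcal A}$ attaining $\sup_H|e(\mathcal A,H)|$ to within $\vartheta$, and let $\sigma_{\mathcal A}\in\{-1,1\}$ be the sign of $e(\mathcal A,H_{\mathcal A})$. For models of probability zero the choice is arbitrary. Choose a smooth $g_{\mathcal A}$ with values in $[0,1]$ that agrees with $\mathbf 1\{t>q_k\}$ when $|t-q_k|>\vartheta$. Take it above that indicator if $\sigma_{\mathcal A}=1$ and below it otherwise. We can arrange that $z\mapsto g_{\mathcal A}(\|z\|)$ has three derivatives bounded in operator norm by a constant depending only on $(\vartheta,\alpha)$. Put

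$$
\Phi(\epsilon)=\mathbb E_\omega\Big[\sigma_{\hat{\mathcal A}}\big\{g_{\hat{\mathcal A}}(\|H_{\hat{\mathcal A}}^\top Z\|)-\alpha\big\};\ \hat{\mathcal A}\ne\emptyset\Big].
$$

Then $\Delta_d\le\mathbb E\Phi(\epsilon)+\vartheta$. For Gaussian errors, (A.13), (A.14) and the uniform boundedness of the $\chi_k$ densities give $\mathbb E\Phi\preceq\Gamma_d/\lambda^2+\vartheta$. It therefore suffices to show that the two expectations of $\Phi$ differ by $o(1)$, uniformly in the above choices. Constants below may also depend on $\vartheta$ and the error law.

**Derivatives of $\Phi$.** Let $\bar x=\max|X_{ij}|$ and $\nu(t)=1+(m/\lambda)\sec(4\pi t/\lambda)$. Then $|f^{(l)}|\preceq\nu^lf$ for $l\le4$. Define

$$
\nu_j=\big[\mathbb E_\omega\{\nu(\omega_j)^6\mid b\}\big]^{1/6}\,\mathbf 1\{j\in\mathcal N\},\qquad Q=s+\sum_j\nu_j^2 .
$$

Each $\nu_j$ is zero or at least one. The conditional law found in Lemma 3 gives $|L_j^{(l)}|/L_j\preceq\nu_j^l$, and hence $|(\log L_j)^{(l)}|\preceq\nu_j^l$, at $r_j$ for $1\le l\le4$. Each row of $\Pi$ has norm at most $\bar x\sqrt{K/\underline c}$. So, with $b$ fixed and $\partial_i=\partial/\partial\epsilon_i$,

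$$
|\partial_i^l\log L(b\mid Y)|+\|\partial_i^l\Pi^\top\zeta\|\preceq(\bar xQ)^l,\qquad l=1,2,3 .
$$

Write $\Phi$ as an integral over $b$ against $L(b\mid X\beta_0+\epsilon)$. Since $m>6$, the product $LQ^3$ is bounded and vanishes at the boundary of $\{L>0\}$. The relevant values of $b$ are bounded, locally uniformly in $\epsilon$. We may therefore differentiate three times under the integral, and obtain $|\partial_i^l\Phi|\preceq\bar x^l\,\mathbb E_\omega Q^l$.

On $\mathcal E$, Hölder's inequality, (A.9) and (A.12) give

$$
\mathbb E_\omega Q^3\preceq s^3+K^3\,\mathbb E\nu(\omega_1)^6\preceq(s\log p)^3,
$$

because $m/\lambda\preceq\sqrt{\log p}$. On $\mathcal E^c$, the first bound holds with $p$ in place of $K$. Hence

$$
|\partial_i^l\Phi(\epsilon)|\preceq(\delta_nn^{-1/3})^l\big(1+p^3\mathbf 1\{\epsilon\notin\mathcal E\}\big),\qquad l=1,2,3. \tag{A.15}
$$

**Replacement.** In both the actual and the Gaussian error vectors, set to zero all entries exceeding $n^{1/3}$ in magnitude. This changes either vector with probability $o(1)$. The truncated entries have mean $O(n^{-2/3})$, second moment $1+O(n^{-1/3})$ and bounded third absolute moment.

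Replace the truncated entries one at a time. Let $\epsilon^{(i)}$ be the $i$th hybrid vector with its $i$th entry set to zero. Each $x_j^\top\epsilon^{(i)}$ has mean $O(n^{-1/6})$ and variance at most one, and its summands are bounded by $\bar xn^{1/3}=o(1/\log p)$. Bernstein's inequality gives, for large $n$,

$$
\mathbb P\Big(\|X^\top\epsilon^{(i)}\|_\infty>\tfrac{10}3\sqrt{\log p}\Big)\le p^{-4}.
$$

Outside this event, $\mathcal E$ holds for every value of the $i$th entry in $[-n^{1/3},n^{1/3}]$, since $\lambda/8\ge3.75\sqrt{\log p}$.

Expand $\Phi$ in the $i$th entry about zero, to second order with a third-order remainder. Use the independence of that entry from $\epsilon^{(i)}$, together with (A.15). The total change in $\mathbb E\Phi$ over the $n$ replacements is at most a constant multiple of

$$
n\big\{n^{-2/3}(\delta_nn^{-1/3})+n^{-1/3}(\delta_nn^{-1/3})^2+(\delta_nn^{-1/3})^3\big\}=\delta_n+\delta_n^2+\delta_n^3\to0 .
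$$

Letting $\vartheta\to0$ sufficiently slowly proves the bound on $\Delta_d$. The same truncation and Bernstein bound give $\mathbb P(\mathcal E)\to1$. The bound on $\|\hat\beta-\beta_0\|$ holds deterministically on $\mathcal E$, as shown in Section A.3. □

## Bibliography

Berk, R., L. Brown, A. Buja, K. Zhang, and L. Zhao (2013). Valid post-selection inference. *The Annals of Statistics* 41, 802–837.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *The Annals of Statistics* 9, 1301–1309.

Cohen, A. and H. B. Sackrowitz (1989). Two stage conditionally unbiased estimators of the selected mean. *Statistics & Probability Letters* 8, 273–278.

Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96, 1348–1360.

Fathi, M. (2019). Stein kernels and moment maps. *The Annals of Probability* 47, 2172–2185.

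Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. *The Annals of Statistics* 6, 473–484.

Kivaranovic, D. and H. Leeb (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association* 116, 845–857.

Ledoux, M., I. Nourdin, and G. Peccati (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis* 25, 256–306.

Lee, J. D., D. L. Sun, Y. Sun, and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. *The Annals of Statistics* 44, 907–927.

Leeb, H. and B. M. Pötscher (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21, 21–59.

Leeb, H. and B. M. Pötscher (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics* 142, 201–211.

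Leiner, J., B. Duan, L. Wasserman, and A. Ramdas (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association* 120, 135–146.

Ota, H. (2026). Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.

Perry, R., S. Panigrahi, and D. Witten (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

Rasines, D. G. and G. A. Young (2023). Splitting strategies for post-selection inference. *Biometrika* 110, 597–614.

Raskutti, G., M. J. Wainwright, and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* 57, 6976–6994.

Steinke, T. and J. Ullman (2017). Tight lower bounds for differentially private selection. In *58th IEEE Symposium on Foundations of Computer Science*, 552–563.

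Tian, X. and J. Taylor (2018). Selective inference with a randomized response. *The Annals of Statistics* 46, 679–710.

Tian Harris, X., S. Panigrahi, J. Markovic, N. Bi, and J. Taylor (2016). Selective sampling after solving a convex problem. arXiv:1609.05609.

Xu, X. and S. M. S. Lee (2025). Nonconvex penalised regression and post-selection least squares estimation under high dimensions: a local asymptotic perspective. *Statistica Sinica*, doi:10.5705/ss.202024.0412, with Supplementary Material.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* 92, 937–950.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics* 38, 894–942.

Zhang, C.-H. and J. Huang (2008). The sparsity and bias of the lasso selection in high-dimensional linear regression. *The Annals of Statistics* 36, 1567–1594.

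Zhao, S., D. Witten, and A. Shojaie (2021). In defense of the indefensible: a very naïve approach to high-dimensional inference. *Statistical Science* 36, 562–577.

Zhou, Q. (2014). Monte Carlo simulation for lasso-type problems by estimator augmentation. *Journal of the American Statistical Association* 109, 1495–1516.

Zrnic, T. and M. I. Jordan (2023). Post-selection inference via algorithmic stability. *The Annals of Statistics* 51, 1666–1691.
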